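# When Feature Learning Improves the Scaling Law of SGD: Matching Bounds for Convex Losses, Any Depth and Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Atanasov and Pehlevan predicted that feature learning raises the loss exponent of a two-layer linear model on hard tasks from $\beta$ to $2\beta/(1+\beta)$. The existing proof, which also treats deeper networks, concerns population gradient flow on the square loss. We prove a scaling law for discrete online SGD. It holds at any depth, at finite width and batch size, and for any convex loss with a power-law approximation error. The upper and lower bounds match up to a constant at every step of a single run. The law corrects the predicted dependence on the feature learning strength and gives exponents for cross-entropy. For two layers with noisy labels, we also locate the time at which the law breaks down, up to logarithmic factors. Just before that time, one learning rate gives the sample exponent $\beta/(1+\beta)$ for all hard tasks simultaneously.

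## 1 Introduction

The test loss of a large network is often close to a sum of power laws in training time and model size. For linear models on fixed features, the exponents follow from the capacity $\alpha$ of the features and the source $\beta$ of the target [4, 5, 6].

Bordelon, Atanasov and Pehlevan [1] allowed the features to move at a rate $\gamma$. For hard tasks, meaning $\beta<1$, approximations to their mean field equations give the dominant terms

$$\mathcal L(t,N)\approx t^{-2\beta/(1+\beta)}+N^{-\alpha\beta}.$$

The time exponent with frozen features is only $\beta$.

The acceleration comes from a kernel that grows with time. A growing kernel also amplifies gradient noise and discretization error, so a result for gradient flow does not settle what SGD does. Moreover, the derivation works one eigenmode at a time, which ties it to the square loss. This leads to our question.

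**Question: *For which losses, and for how long, does SGD follow the accelerated scaling law?***

### 1.1 Our Contributions

1. We prove a two-sided scaling law for SGD on linear networks of any depth (Theorem 1). The loss may be any convex function whose difficulty is described by an exponent $b$. The theorem does not require Gaussian data, smoothness or a spectral decomposition.
2. For power-law features, we obtain the joint law in time, width and $\gamma$ for regression and for two cross-entropy tasks (Theorem 2). For regression, it confirms the hard-task exponents of [1] and corrects their prefactor and crossover time.
3. With two layers and noisy labels, the law holds for $\eta^{-2}/\operatorname{polylog}(1/\eta)$ steps of size $\eta$. This improves the exponent in the number of samples at a learning rate chosen without knowing $\beta$ (Corollary 3).
4. We prove that the law fails within $O(\eta^{-2})$ steps, so this range is sharp up to logarithms (Theorem 4).

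### 1.2 Related Works

The closest rigorous work is by Watanabe, Karakida and Teramae [2]. They prove the exponent $L\beta/(1+(L-1)\beta)$ at depth $L$ for population gradient flow on the square loss. That exponent is theirs. They also treat $\beta\ge1$ and Gaussian initialization, which we do not. Deep linear networks under SGD were studied by mean field methods in [3]. To our knowledge, the accelerated law has not been proved for SGD, for a random projection of finite width, or for general losses.

The analyses of SGD at finite width in [4, 5, 6] keep the features fixed. For cross-entropy with sharp labels, a one-layer time exponent of $1/3$ was derived in [7, 8]. Our one-layer exponent for clean labels tends to this value as $\beta\uparrow1$. Algorithms designed to adapt to an unknown source exponent include [9]. Here the adaptation comes from ordinary SGD on two layers.

Our proof uses the approximate conservation of layer balance [10, 11], a discrete form of Young's integration argument [12], and a halving argument for the last iterate modeled on [13]. Reparameterized gradient methods are often analyzed by comparison with mirror descent [14, 15]. That comparison requires the inverse preconditioner to be a Hessian, which our argument does not need.

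## 2 A Model of Feature Learning with a Convex Loss

Given features $\phi\in\mathbb R^N$, the network computes

$$f=\theta\cdot\phi,\qquad \theta=W_1^\top\cdots W_{L-1}^\top w .$$

The $N\times N$ matrices start at the identity, and $w$ starts at zero. At each step we draw a fresh batch and take a gradient step on its average loss. The learning rate is $\eta$ for $w$ and $\eta\gamma$ for the matrices, where $0<\gamma\le1$. Step $k$ corresponds to time $t=\eta k$.

Write $\hat g$ for the batch gradient with respect to $\theta$. For $L=2$ the updates are

$$w\leftarrow w-\eta W\hat g,\qquad W\leftarrow W-\eta\gamma\, w\hat g^\top ,$$

performed simultaneously. With the square loss and $\phi=\mathbf A(0)\psi/\sqrt N$, this is the projected SGD of [1] started from a zero readout. Their feature matrix is $W\mathbf A(0)$ and their readout is $\sqrt N w$. The case $L=1$ is the lazy model.

Let $F(\theta)\ge0$ be the test loss minus a constant, and assume that it is convex. We measure the difficulty of the task by the norm needed to reach a given loss. Assume there are $b>0$, $\kappa\ge1$ and a floor $\epsilon_*\in(0,1]$ such that $F(0)\le\kappa$ and the following hold.

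- **(A1)** For every $\epsilon\ge\epsilon_*$, some $u$ satisfies $F(u)\le\epsilon$ and $|u|^2\le\kappa\epsilon^{-b}$.
- **(A2)** Every $\theta$ satisfies $\kappa F(\theta)\ge\max\{\epsilon_*,(1+|\theta|^2)^{-1/b}\}$.
- **(A3)** If $F(\theta)\le8\epsilon_*$, then $|\theta|^2\le\kappa\epsilon_*^{-b}$.
- **(A4)** At every $\theta$, the mean $g(\theta)$ of $\hat g$ is a subgradient of $F$, and $\|\hat g\|_{L^q}\le\kappa q^2\sqrt{v(F(\theta))}$ for all $q\ge2$.

Here $v$ is nondecreasing, with $v(1)\ge1$ and $v(2\epsilon)\le4v(\epsilon)$. A typical choice is $v(\epsilon)=\epsilon+\sigma^2/B$, for label noise $\sigma$ and batch size $B$.

## 3 The Scaling Law of SGD

Define the kernel gain at loss $\epsilon$, and the time needed to reach that loss, by

$$G(\epsilon)=\max\{1,\gamma\epsilon^{-b}\}^{1-1/L},\qquad T(\epsilon)=\frac{\epsilon^{-1-b}}{G(\epsilon)}.$$

Put $t_*=T(\epsilon_*)$. The inverse of $T$, clipped to $[\epsilon_*,1]$, is

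$$e(t)=\max\Big\{\underbrace{\epsilon_*}_{\text{floor}},\ \min\Big\{1,\ \underbrace{t^{-\frac1{1+b}}}_{\text{lazy}},\ \underbrace{(\gamma^{1-1/L}t)^{-\frac L{L+b}}}_{\text{rich}}\Big\}\Big\}.$$

We write $e_k=e(\eta k)$ and $F_k=F(\theta_k)$.

**Theorem 1.** *Assume (A1)–(A4). There are $C$ and $K_0$, depending only on $L,b,\kappa$, with the following property. Suppose $K\ge K_0$ and*

$$\eta\,G(e_k)\,v(e_k)\Big(1+\frac{\eta k}{t_*}\Big)\le\frac{e_k}{\log^{20}K}\qquad(0\le k\le K).\tag{1}$$

*Then, with probability at least $1-1/K$,*

$$C^{-1}e_k\le F_k\le Ce_k\qquad\text{for all }0\le k\le K .$$

The proof occupies Appendices A–C. It also shows that the tangent kernel stays comparable to $G(e_k)$ times its initial value.

**The Step Size Condition.** Take $v(\epsilon)=\epsilon+\sigma^2/B$ and $t\le t_*$. Up to logarithms, (1) makes two requirements. The effective step $\eta G$ must be below one, which is the usual stability condition. The noise level $\eta G\sigma^2/B$ must be below the current loss.

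**Why the Law Holds.** We sketch the mechanism for gradient flow. Let $m=1+\gamma|w|^2$. Layer balance makes the kernel comparable to $m^{L-1}$, so $-\dot F\asymp m^{L-1}|g|^2$. If $F(u)\le F/2$, convexity gives $\dot m\le\gamma(2|u||g|-F)$. Choosing $u$ by (A1) and combining these relations yields

$$\frac{d}{dt}m^L+c\,\gamma m^{L-1}F\le C\frac{d}{dt}\big(\gamma F^{-b}\big).\tag{2}$$

This bounds both the growth of the kernel and the time spent at each level of loss.

For SGD the relation for $\dot F$ is no longer useful, because the loss injected by noise can far exceed the net progress. We replace it with a bound on the quadratic variation of the weights, summed over all time scales. This bound needs only convexity, and it recovers (2) on blocks of steps.

## 4 Scalings for Power Law Features

Let $\psi_j\sim\mathcal N(0,\lambda_j)$, $j\ge1$, be independent. Let $f_\star=\sum_jw_j^\star\psi_j$ have unit variance, with

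$$\lambda_j\asymp j^{-\alpha},\qquad\lambda_j(w^\star_j)^2\asymp j^{-\alpha\beta-1},\qquad \alpha>1,\quad0<\beta<1 .$$

Set $\phi=S\psi$, where $S$ has $N$ rows of independent $\mathcal N(0,1/N)$ entries. We consider three tasks.

- **Regression:** $y=f_\star+\mathcal N(0,\sigma^2)$, with loss $\frac12(f-y)^2$.
- **Noisy classification:** $y=\pm1$ has log-odds $f_\star$, with loss $\log(1+\exp(-yf))$.
- **Clean classification:** $y=\operatorname{sign}f_\star$, with the same loss.

In each case $F$ is the excess over the Bayes risk.

**Theorem 2.** *With probability at least $1-C\exp(-cN)$ over $S$, the three tasks satisfy (A1)–(A4) with the parameters below. The constant $\kappa$ is independent of $N$, $B$ and $\sigma$. Theorem 1 therefore gives the listed time exponents.*

| Task | $b$ | order of $\epsilon_*$ | $v(\epsilon)$ | Lazy | Rich, depth $L$ |
|---|---|---|---|---|---|
| Regression | $\frac{1-\beta}\beta$ | $N^{-\alpha\beta}$ | $\epsilon+\frac{\sigma^2}B$ | $\beta$ | $\frac{L\beta}{1+(L-1)\beta}$ |
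| Noisy classification | $\frac{1-\beta}\beta$ | $N^{-\alpha\beta}$ | $\epsilon+\frac1B$ | $\beta$ | $\frac{L\beta}{1+(L-1)\beta}$ |
| Clean classification | $\frac2\beta$ | $N^{-\alpha\beta/2}$ | $\epsilon+\frac1B$ | $\frac\beta{\beta+2}$ | $\frac{L\beta}{L\beta+2}$ |

The proof is in Appendix D.

**Dependence on the Feature Learning Strength.** In the model of [1], for $t\ge1$ and under (1), we obtain

$$F\asymp\min\big\{t^{-\beta},\ (\gamma t^2)^{-\beta/(1+\beta)}\big\}+N^{-\alpha\beta},$$

uniformly in $\gamma\le1$. The rich prefactor is thus $\gamma^{-\beta/(1+\beta)}$, and the crossover occurs at $t\asymp\gamma^{-1/(1-\beta)}$. The values predicted in [1] are $\gamma^{-\beta}$ and $\gamma^{-(1+\beta)/(1-\beta)}$.

**One Learning Rate for All Hard Tasks.** The acceleration persists when we count steps rather than time.

**Corollary 3.** *Assume (A1)–(A4) with $v(1)\le2$. Take $\gamma=1$ and $\eta=K^{-1/2}\log^{-11}K$. For large $K$, with probability at least $1-1/K$,*

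$$F_K\asymp\epsilon_*+\begin{cases}(K^{-1}\log^{22}K)^{1/(2+2b)},&L=1,\\ (K^{-1}\log^{22}K)^{1/(2+b)},&L=2.\end{cases}$$

*Proof.* For $L\le2$ and $\epsilon\le1$ we have $G(\epsilon)/\epsilon\le T(\epsilon)$. Also $T(e_k)=\min\{\max\{1,\eta k\},t_*\}$. Hence (1) follows from

$$4\eta\max\{1,\eta K\}\le\log^{-20}K .\tag{3}$$

The chosen $\eta$ satisfies (3), and Theorem 1 applies. ∎

For the two noisy tasks with $B=1$ and $\sigma\le1$, the sample exponent rises from $\beta/2$ to $\beta/(1+\beta)$. The lazy model can also reach the latter exponent, using a step size tuned to $\beta$.

**Where the Law Ends.** Condition (3) permits $\eta^{-2}/\operatorname{polylog}(1/\eta)$ steps. This is optimal up to logarithms, for every $\alpha$ and $\beta$ and however large $N$ is.

**Theorem 4.** *Consider regression with $L=2$ and $\gamma=\sigma=B=1$, on the event of Theorem 2. Fix $A\ge1$. For all sufficiently large $Q$ and all $\eta\le\eta_0(A,Q)$, uniformly in $N$,*

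$$\Pr\Big(F_k\le A\max\{1,\eta k\}^{-\frac{2\beta}{1+\beta}}\ \text{ for all }k\le\lceil Q\eta^{-2}\rceil\Big)\le Q^{-1/4}.$$

The proof is in Appendix E.

## 5 Discussion

**Difficulty Without a Spectrum.** The time exponent $L/(L+b)$ depends on the data and the loss only through $b$. Changing the labels can change the exponent even when the teacher and the features stay the same, as the two classification tasks show.

**SGD Noise on Hard Tasks.** The analysis of noiseless labels in [1] suggests that SGD noise is unimportant for hard tasks. Theorem 1 confirms this under (1). Theorem 4 shows that label noise eventually destroys the accelerated law, while the predicted loss is still much larger than $\eta$.

**Limitations and Future Directions.** We treat hard tasks, scalar outputs and identity initialization, and our bounds hold up to constants. The power of the logarithm in (1) is not optimized. We prove that a step size restriction is necessary only in the setting of Theorem 4. The learning curve after the breakdown remains open.

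# Appendix

Throughout, $\ell=\log K$ and $K$ is sufficiently large. In Appendices A–C, the constants $c,C$ depend only on $L,b,\kappa$. Norms $\|\cdot\|$ of linear maps are operator norms.

## A Geometry of the Network

Put $a=\sqrt\gamma w$ and $W_L=a^\top$. Let $\vartheta=(W_1,\dots,W_L)$, with its Euclidean norm. Define

$$p(\vartheta)=W_1^\top\cdots W_L^\top=\sqrt\gamma\,\theta,\qquad J=Dp,\qquad P=JJ^\top,$$

$$m=1+|a|^2,\qquad\mu=m^{L-1},\qquad U=m^L-1 .$$

The tangent kernel is $\phi^\top P\phi'$, and SGD takes the form

$$\vartheta_{k+1}=\vartheta_k+J_k^\top h_k,\qquad h_k=-\eta\sqrt\gamma\,\hat g_k .$$

Let $\xi_k=h_k+\eta\sqrt\gamma\,g(\theta_k)$ be the noise, and let $\Xi_k=\sum_{j<k}\xi_j$. Convexity gives, for every $u$,

$$\gamma\eta\,(F_k-F(u))\le(h_k-\xi_k)\cdot(\sqrt\gamma u-p_k).\tag{4}$$

Define $\Delta_r=W_rW_r^\top-W_{r+1}^\top W_{r+1}$ for $r<L-1$, and $\Delta_{L-1}=W_{L-1}W_{L-1}^\top-aa^\top-I$. These matrices vanish initially. Call $\vartheta$ *balanced* if every $\|\Delta_r\|\le c_0m$, where $c_0=c_0(L)$ is small.

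**Lemma 5.** *At a balanced point, $c\mu I\preceq P\preceq C\mu I$ and $|p|^2\asymp U$. On the ball of radius $\sqrt m$ about that point, $\|Dp\|\le C\sqrt\mu$ and $\|D^2p\|\le C\sqrt{\mu/m}$. Any SGD step changes each $\Delta_r$ by at most $|\vartheta_{k+1}-\vartheta_k|^2$ in norm.*

*Proof.* The case $L=1$ is immediate. Otherwise, balance gives $\|W_r\|^2\le Cm$, and the derivative bounds follow because $p$ is multilinear.

Put $q_r=W_{r+1}^\top\cdots W_L^\top$ and $\Phi_r=W_{r-1}\cdots W_1$. Then

$$(J^\top h)_r=q_r(\Phi_rh)^\top,\qquad P=\sum_{r=1}^L|q_r|^2\Phi_r^\top\Phi_r .$$

In the product below, replace $W_sW_s^\top$ by $W_{s+1}^\top W_{s+1}$ from the inside out, and finally replace $W_{L-1}W_{L-1}^\top$ by $I+aa^\top$. This gives

$$(W_{L-1}\cdots W_r)(W_{L-1}\cdots W_r)^\top=(I+aa^\top)^{L-r}+O(c_0m^{L-r}).$$

Taking $r=1$ shows that $|p|^2\asymp m^{L-1}|a|^2\asymp U$. If $|a|\ge1$, taking $r=2$ shows that $P\succeq|q_1|^2I\succeq c\mu I$. If $|a|\le1$, the square matrix $\Phi_L$ satisfies $\Phi_L\Phi_L^\top\succeq I/2$, so $P\succeq I/2\succeq c\mu I$.

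Finally, the increments of a step satisfy $\delta W_rW_r^\top=q_r(\Phi_{r+1}h)^\top=W_{r+1}^\top\delta W_{r+1}$. The first-order changes in $\Delta_r$ therefore cancel, leaving $\delta W_r\delta W_r^\top-\delta W_{r+1}^\top\delta W_{r+1}$. ∎

## B Dynamics over a Short Stretch

This appendix is deterministic.

### B.1 Quadratic Variation at All Scales

Extend a path $X_0,\dots,X_n$ to all integer indices by keeping it constant on both sides. Let $d_*$ be the power of two in $[2n,4n)$. For $d=1,2,4,\dots,d_*$, define

$$V_d(X)=\frac1d\sum_{i\in\mathbb Z}|X_{i+d}-X_i|^2,\qquad\mathcal V(X)=\sum_dV_d(X).$$

At least $d_*/2$ windows $[i,i+d_*]$ contain $[0,n]$. Hence $|X_n-X_0|^2\le2\mathcal V(X)$.

**Lemma 6.** *Let $X,Z$ be paths. Let $Y^i_k$ be linear maps with $Y^i_i=0$ and $\|Y^i_k-Y^i_{k'}\|\le|Z_k-Z_{k'}|$. For every scale $d$,*

$$\frac1d\sum_i\Big|\sum_{k=i}^{i+d-1}Y^i_k(X_{k+1}-X_k)\Big|\le\frac12\sqrt{\mathcal V(Z)\mathcal V(X)} .$$

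*In particular, if $Y^i_k=Y_k-Y_i$, then $|\sum_{k=0}^{n-1}(Y_k-Y_0)(X_{k+1}-X_k)|\le\sqrt{\mathcal V(Z)\mathcal V(X)}$.*

*Proof.* Consider left-endpoint Riemann sums on $[i,i+d]$. The sum of mesh $d$ is zero, and the sum of mesh one is the sum to be bounded. Refining the mesh from $2d'$ to $d'$ adds

$$(Y^i_{k+d'}-Y^i_k)(X_{k+2d'}-X_{k+d'})$$

for each $k\in(i+2d'\mathbb Z)\cap[i,i+d)$. A given $k$ occurs for $d/(2d')$ values of $i$. By Cauchy–Schwarz, the left side is at most $\frac12\sum_{d'}\sqrt{V_{d'}(Z)V_{d'}(X)}$. A second application proves the first claim. For the second claim, take $d=d_*$ and keep only the windows containing $[0,n]$. ∎

### B.2 Motion Is Controlled by the Drop in Loss

**Lemma 7.** *Consider $n\le K$ consecutive steps, relabeled $0,\dots,n$, whose points are all balanced. Write $m=m_0$ and $\mu=\mu_0$. Suppose that, on this stretch,*

$$|h_k|\le\omega,\qquad|\Xi_j-\Xi_i|\le\omega\sqrt{j-i},$$

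$$\gamma\eta nF_0\le\ell^{-9/2}m,\qquad\nu:=\frac{\mu\omega^2}{\gamma\eta}\le\ell^{-12}F_0 .$$

*Put $D=F_0-\min_{0\le k<n}F_k$ and $\mathcal V=\mathcal V(\vartheta)$. Then:*

- *(a) $|\vartheta_k-\vartheta_0|\le\ell^{-2}\sqrt m$ for $k\le n$;*
- *(b) $\mathcal V\le C\gamma\eta n(D+\ell^4\nu)$;*
- *(c) $|\sum_{k<n}h_k|^2\le C\mathcal V/\mu$;*
- *(d) $F_j\le F_i+C\ell^4\nu$ for $0\le i\le j<n$.*

*Proof.* **The main estimate.** Assume for now that the stretch lies within distance $2\ell^{-2}\sqrt m$ of $\vartheta_0$. Set $M_k=P_k^{-1}J_k$, so that $h_k=M_k(\vartheta_{k+1}-\vartheta_k)$. Lemma 5 gives

$$\|M_k\|\le\frac C{\sqrt\mu},\qquad\|M_k-M_{k'}\|\le\frac C{\sqrt{\mu m}}|\vartheta_k-\vartheta_{k'}| .\tag{5}$$

Let $r_{ik}=p_i-p_k-J_k(\vartheta_i-\vartheta_k)$. This Taylor remainder has norm at most $C\ell^{-4}\sqrt{\mu m}$. As a function of $\vartheta_k$, it is $C\ell^{-2}\sqrt\mu$-Lipschitz. Thus $M_k^\top r_{ik}$ vanishes at $k=i$ and is $C\ell^{-2}$-Lipschitz along the path.

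Set $h_k=\xi_k=0$ outside $[0,n)$. Expanding the square gives

$$|\vartheta_{i+d}-\vartheta_i|^2=\sum_{k=i}^{i+d-1}\Big[2(h_k-\xi_k)\cdot(p_k-p_i)+2\xi_k\cdot(p_k-p_i)+2h_k\cdot r_{ik}+|\vartheta_{k+1}-\vartheta_k|^2\Big].$$

Sum over $i$ and divide by $d$. We bound the four terms in order.

1. For $0\le k<n$, inequality (4) bounds the first term by $2\gamma\eta(F_i-F_k)$. With $F_k=F_0$ for $k<0$, these bounds telescope at each lag $s$:
$$\sum_{k=0}^{n-1}(F_{k-s}-F_k)=\sum_{k=n-s}^{n-1}(F_0-F_k).$$
2. Each $V_d(\Xi)$ is at most $n\omega^2$, so $\mathcal V(\Xi)\le C\ell n\omega^2$. By Lemma 6, the second term contributes at most $C\sqrt{\ell\gamma\eta n\nu\,\mathcal V}$.
3. By Lemma 6, the third term contributes at most $C\ell^{-2}\mathcal V$.
4. The fourth term contributes at most $C\mu n\omega^2=C\gamma\eta n\nu$.

Consequently,

$$V_d(\vartheta)\le\frac{2\gamma\eta}d\sum_{s=0}^{d-1}\sum_{k=n-s}^{n-1}(F_0-F_k)+C\ell^{-2}\mathcal V+C\ell^3\gamma\eta n\nu .\tag{6}$$

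The first term on the right is at most $\gamma\eta dD$. There are at most $C\ell$ scales, and their sum is at most $8n$. Summing (6) over the scales and absorbing $C\ell^{-1}\mathcal V$ proves (b) under the temporary assumption.

**Part (a).** Suppose (a) holds before index $k$. The next step has squared length at most $C\gamma\eta\nu\le\ell^{-4}m$, so the temporary assumption holds up to $k$. Applying (b) to the first $k$ steps gives

$$|\vartheta_k-\vartheta_0|^2\le C\gamma\eta nF_0\le\ell^{-4}m .$$

Induction proves (a), and hence (b).

**Part (c).** Write

$$\sum_{k<n} h_k=M_0(\vartheta_n-\vartheta_0)+\sum_{k<n}(M_k-M_0)(\vartheta_{k+1}-\vartheta_k).$$

By (5) and Lemma 6, the norm is at most $C\mu^{-1/2}(\sqrt{\mathcal V}+\mathcal V/\sqrt m)$. Part (b) gives $\mathcal V\le m$, which proves (c).

**Part (d).** The main estimate applies to every substretch, with the same $m,\mu,\nu$. Suppose $F_k\ge F_i$ for all $i\le k\le j$. Apply (b) and (6) to $[i,j+1]$, where $D=0$, and take $d=d_*$. The double sum in (6) has no positive terms, and at least half of its inner sums cover all of $[i,j]$. Since $V_d\ge0$, the average of $F$ on $[i,j]$ is at most $F_i+C\ell^3\nu$.

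Now fix $j$, and let $\underline F(s)$ be the minimum loss over the last $s$ indices up to $j$. We claim that

$$\underline F(\lfloor s/2\rfloor)\le\underline F(s)+C\ell^3\nu\qquad(s\ge2).$$

This is immediate if a minimizer lies among the last $\lfloor s/2\rfloor$ indices. Otherwise, those indices make up at least a third of the interval from the minimizer to $j$, and the bound on the average applies. Halving at most $C\ell$ times proves (d). ∎

## C Proof of Theorem 1

Put $x_k=\gamma F_k^{-b}$. At a balanced point, (A2) and Lemma 5 give

$$x_k\le C(\gamma+|p_k|^2)\le Cm_k^L,\qquad\text{and hence}\qquad\mu_k\ge cG(F_k).\tag{7}$$

We will use that $z^{-1-b}T(\epsilon)\le T(z\epsilon)\le z^{-1}T(\epsilon)$ for $z\ge1$, and that $T(1)=1$. Condition (1) at $k=0$ gives $\eta\le\ell^{-20}$.

Fix $A\ge\kappa$. Let $\varsigma$ be the first index at which

$$A^{-1}e_k\le F_k\le Ae_k,\qquad U_k\le Ax_k\tag{8}$$

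fails, with $\varsigma=K$ if there is no earlier failure. The bounds hold at $k=0$.

We show that, with probability at least $1-1/K$, they hold at $\varsigma$ with a constant independent of $A$. Taking $A$ larger than that constant proves the theorem. Constants written $C_A$, and the threshold $K_0$, may depend on $A$.

### C.1 Noise and Balance

Burkholder's inequality [16] implies that martingale differences $z_k$ in a Hilbert space satisfy

$$\Big\|\sum z_k\Big\|_{L^q}\le q\Big(\sum\|z_k\|_{L^q}^2\Big)^{1/2}\qquad(q\ge2).\tag{9}$$

For $k\ge i$, assumption (A4) bounds the $L^q$ norms of $h_k1_{k<\varsigma}$ and $\xi_k1_{k<\varsigma}$ by $C_Aq^2\eta\sqrt{\gamma v(e_i)}$. Take $q=4\ell$. A random variable exceeds three times its $L^q$ norm with probability at most $K^{-4}$. By (9) and a union bound, with probability at least $1-1/K$,

$$|h_i|\le\omega_i,\qquad|\Xi_j-\Xi_i|\le\omega_i\sqrt{j-i},\qquad\omega_i^2:=\ell^7\gamma\eta^2v(e_i),$$

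for all $i<j\le\varsigma$. We work on this event from now on. Note that $\omega_i$ is nonincreasing.

For $k<\varsigma$, (8) gives $\mu_k\le C_AG(e_k)$. By (1),

$$\nu_k:=\frac{\mu_k\omega_k^2}{\gamma\eta}\le\frac{C_A\ell^{-13}e_k}{1+\eta k/t_*}\le\ell^{-12}F_k .\tag{10}$$

**All points up to $\varsigma$ are balanced.** The function $t^{L/(L+b)}e(t)$ is nondecreasing. Splitting the integral at $t_*$ therefore gives

$$\eta\sum_{j\le k}\frac{e_j}{1+\eta j/t_*}\le\eta+\int_0^{\eta k}\frac{e(t)\,dt}{1+t/t_*}\le C\ell\,e_kT(e_k).$$

Suppose the points up to some $k<\varsigma$ are balanced. By (7) and (8),

$$\gamma e_kT(e_k)\le\max\{1,\gamma e_k^{-b}\}^{1/L}\le C_Am_k .$$

Together with (10), this yields

$$\sum_{j\le k}|\vartheta_{j+1}-\vartheta_j|^2\le C\gamma\eta\sum_{j\le k}\nu_j\le C_A\ell^{-12}m_k .$$

Thus $m_{k+1}\ge m_k/2$, and Lemma 5 shows that $\vartheta_{k+1}$ is balanced.

**One step barely changes the loss.** For $k<\varsigma$ we have $|\theta_{k+1}-\theta_k|\le C\mu_k\omega_k/\sqrt\gamma$. On the set $\{F\le2F_k\}$, (A4) gives $|g|\le\omega_k/(\eta\sqrt\gamma)$. The product of these bounds is $C\nu_k<F_k$. By the subgradient inequality, the segment from $\theta_k$ to $\theta_{k+1}$ never reaches the level $2F_k$, and

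$$|F_{k+1}-F_k|\le C\ell^{-12}F_k .\tag{11}$$

### C.2 The Block Inequality

We divide $[0,\varsigma]$ into blocks. For a block $[i,j]$ with $n=j-i$ steps, define

$$\tau=\eta n\mu_iF_i^{1+b},\qquad\delta=\frac{F_i-F_j}{F_i}+\ell^{-7}.$$

Then $\gamma\eta n\mu_iF_i=\tau x_i$. The block ends at the first $j$ for which $\tau\ge\ell^{-5}$, or $F_j<F_i/2$, or $j=\varsigma$. In the first two cases we call it *complete*.

One step adds at most $C_A\eta/T(e_i)\le\ell^{-5}$ to $\tau$, so $\tau\le2\ell^{-5}$. By (7), $\gamma\eta nF_i\le C\ell^{-5}m_i$. Hence Lemma 7 applies to every block.

Part (d) of that lemma and (11) give

$$\tfrac13F_i\le F_j\le2F_i,\qquad\delta\ge\tfrac12\ell^{-7},\qquad D+\ell^4\nu_i\le\delta F_i .$$

Part (b) then gives

$$\mu_i\mathcal V\le C\tau\delta x_i,\qquad|p_j-p_i|^2\le C\tau\delta x_i .\tag{12}$$

Suppose $F_i\ge4\epsilon_*$. By (A1), there is $u$ with $F(u)\le F_i/4$ such that $\tilde u=\sqrt\gamma u$ satisfies $|\tilde u|^2\le Cx_i$. Sum (4) over $i\le k<j$, using $F_k\ge F_i/2$ and the identity

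$$m_{k+1}-m_k=2h_k\cdot p_k+|a_{k+1}-a_k|^2 .$$

Bounding $\sum\xi_k\cdot(p_k-p_i)$ by Lemma 6, we obtain

$$\frac{\tau x_i}4+\frac{\mu_i(m_j-m_i)}2\le\mu_i\Big[|\tilde u|\Big|\sum h_k\Big|+C\mu_in\omega_i^2+|\tilde u-p_i|\,\omega_i\sqrt n+C\sqrt{\ell n\omega_i^2\mu_i\mathcal V}\Big].$$

By Lemma 7(c) and (12), the first term on the right contributes at most $Cx_i\sqrt{\tau\delta}$. Each of the other three contributes at most $x_i\sqrt{\tau\delta}$. This follows from (12) and

$$\mu_i^2n\omega_i^2\le\ell^{-12}\tau x_i,\qquad|\tilde u-p_i|^2\le C_Ax_i,\qquad\delta\ge\tfrac12\ell^{-7}.$$

Now use $C\sqrt{\tau\delta}\le\tau/8+C'\delta$. By Lemma 7(a) and the mean value theorem, $U_j-U_i=\tilde\mu(m_j-m_i)$ for some $\tilde\mu\asymp\mu_i$. Multiplying by $2\tilde\mu/\mu_i$ gives

$$U_j-U_i+c\tau x_i\le C\delta x_i .\tag{13}$$

For $s\in\{\frac12,1\}$, convexity of $F\mapsto F^{-sb}$ gives $x_j^s-x_i^s\ge sb\,x_i^s(\delta-\ell^{-7})$. A complete block has $\ell^{-7}\le\delta/2+\ell^{-2}\tau$. Hence, for complete blocks,

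$$\delta x_i^s\le\frac2{sb}(x_j^s-x_i^s)+2\ell^{-2}\tau x_i^s .\tag{14}$$

Since $\delta>0$, the constant on the right of (13) may be enlarged. Combining (13) and (14), we find a constant $\Gamma_0$ with the following property. For each fixed $\Gamma\ge\Gamma_0$ and large $K$, every complete block with $F_i\ge4\epsilon_*$ satisfies

$$\boxed{\,U_j-U_i+c\tau x_i\le\Gamma(x_j-x_i).\,}\tag{15}$$

This is the discrete form of (2).

### C.3 Summing over Blocks

In this subsection, subscripts $r=0,\dots,R$ refer to blocks and their starting points. All blocks before block $R$ are complete. Let $t$ be the time at which block $R$ starts. We prove three claims:

- (i) $U_R\le Cx_R$;
- (ii) $T(F_R)\le C(1+t)$;
- (iii) either $1+t\le CT(F_R)$, or $F_R\le C\epsilon_*$.

**Case 1: $F_r\ge4\epsilon_*$ for all $r<R$.** Summing (15) from the start gives

$$U_r+c\sum_{r'<r}\tau_{r'}x_{r'}\le\Gamma_0x_r\qquad(r\le R).\tag{16}$$

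This proves (i). With (7), it also gives $\mu_r\asymp G(F_r)$, so block $r$ lasts a time comparable to $\tau_rT(F_r)$.

Summing (15) from $r$ to $R$ with $\Gamma=2\Gamma_0$ gives $-U_r\le2\Gamma_0(x_R-x_r)$. By (16), $x_R\ge x_r/2$. In particular, $F_R\le C$.

Assign a block $r<R$ to level $z\in\mathbb Z$ if $2^zF_R\le F_r<2^{z+1}F_R$. Only levels $z\ge-1-1/b$ occur. Applying (16) at the end of the last block of a level shows that $\sum\tau_r\le C$ within each level. Therefore

$$t\le C\sum_zT(2^zF_R)\le CT(F_R).$$

Since $F_R\le C$, this proves (iii).

Claim (ii) is immediate unless $F_R$ is below a small constant. In that case (A2) gives $|p_R|^2\ge cx_R$. For any $\zeta\in(0,1]$, inequalities (12) and (14) give

$$c\sqrt{x_R}\le\sum_{r<R}\sqrt{x_r}\Big(\zeta\delta_r+\frac{\tau_r}\zeta\Big)\le C\zeta\sqrt{x_R}+\frac C\zeta\sum_{r<R}\tau_r\sqrt{x_r}.$$

Choose $\zeta$ small enough to absorb the first term on the right. Grouping by level, and using that no level lasts longer than $t$, we get

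$$1\le C\sum_z2^{-zb/2}\min\Big\{1,\frac t{T(2^zF_R)}\Big\}.$$

The levels above some constant contribute at most $1/2$. The remaining levels contribute at most $Ct/T(F_R)$. This proves (ii).

**Case 2: $F_r<4\epsilon_*$ for some $r<R$.** Case 1, applied at the first such index, gives $T(4\epsilon_*)\le C(1+t)$. Since $F_R\ge\epsilon_*/\kappa$, claim (ii) follows.

Let $r-1$ be the last such index. Then $F_r\le8\epsilon_*$, so (A3) and Lemma 5 give $U_r\le C_1x_r$. Sum (15) from $r$ to $R$ with $\Gamma=\max\{\Gamma_0,2C_1\}$. This gives

$$0\le U_R\le\Gamma(x_R-x_r/2).$$

Claim (i) follows. So does $F_R\le C\epsilon_*$, which is (iii).

**Conclusion.** The last block changes the loss by a bounded factor. By (7), it lasts at most $CT(F_R)$. By (12) and Lemma 5, it ends with $U\le C(U_R+x_R)$. Claims (i)–(iii) therefore hold at step $\varsigma$, with constants independent of $A$.

Together with $F\ge\epsilon_*/\kappa$, claims (ii) and (iii) say that $F_\varsigma\asymp e_\varsigma$. This is (8) with a constant independent of $A$, as required. ∎

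## D Proof of Theorem 2

Constants now depend on the spectral parameters. We may assume that $N$ is large. It suffices to check (A1) for small $\epsilon$, and (A2) where $F$ is small.

### D.1 The Random Projection

Let $s_j$ be the columns of $S$. Put $H=\sum_j\lambda_js_js_j^\top$, $b_0=(1-\beta)/\beta$, and

$$\mathcal E(\theta)=\mathbb E(f-f_\star)^2=\sum_j\lambda_j(s_j\cdot\theta-w_j^\star)^2 .$$

Estimates of the following kind are standard for fixed features [5, 6].

**Lemma 8.** *With probability at least $1-C\exp(-cN)$, we have $c\le\|H\|\le\operatorname{tr}H\le C$, and:*

- *(a) for $CN^{-\alpha\beta}\le\epsilon\le1$, some $u$ has $\mathcal E(u)\le\epsilon$ and $|u|^2\le C\epsilon^{-b_0}$;*
- *(b) $\mathcal E(\theta)\ge c\max\{N^{-\alpha\beta},(1+|\theta|^2)^{-1/b_0}\}$ for all $\theta$;*
- *(c) $|\theta|^2\le CN^\alpha\mathcal E(\theta)$ for all $\theta$.*

*Proof.* The singular values of an $n\times n'$ standard Gaussian matrix, $n\ge n'$, lie within $\sqrt{n'}+z$ of $\sqrt n$ with probability at least $1-2\exp(-z^2/2)$ [17]. Hence the following hold with the stated probability.

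- The first $\lfloor N/4\rfloor$ columns have least singular value at least $1/4$.
- We have $\sum_{j\le4N}s_js_j^\top\succeq I/4$.
- For every $r\ge1$, the $r$th group of $N$ columns has squared operator norm at most $C\log(r+1)$.

We may also assume that the squared distance from $w^\star_{\le2N}$ to the row space of $S_{\le2N}$ is at least $|w^\star_{\le2N}|^2/4$. Indeed, this squared distance divided by $|w^\star_{\le2N}|^2$ has the $\mathrm{Beta}(N/2,N/2)$ distribution.

These events give the bounds on $\|H\|$ and $\operatorname{tr}H$. They also give $H\succeq cN^{-\alpha}I$, and $\|\sum_{j>n}\lambda_js_js_j^\top\|\le Cn^{-\alpha}$ for $n\le N$. Note that $|w^\star_{\le n}|^2\asymp n^{\alpha(1-\beta)}$.

For (a), take $n\le N/4$, and let $u$ be the least-norm solution of $s_j\cdot u=w_j^\star$ for $j\le n$. Then $|u|^2\le Cn^{\alpha(1-\beta)}$, and

$$\mathcal E(u)\le Cn^{-\alpha}|u|^2+2\sum_{j>n}\lambda_j(w_j^\star)^2\le Cn^{-\alpha\beta}.$$

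Choose $n$ of order $\epsilon^{-1/(\alpha\beta)}$.

For (b), the distance bound gives $\mathcal E\ge cN^{-\alpha}|w^\star_{\le2N}|^2\ge cN^{-\alpha\beta}$. For $n\le N$ we also have

$$\mathcal E(\theta)\ge cn^{-\alpha}\big(|w^\star_{\le n}|-C|\theta|\big)_+^2 .$$

Take $n=\lceil C'(1+|\theta|^2)^{1/(\alpha(1-\beta))}\rceil$ with $C'$ large. If $n\le N$, this gives the second bound in (b). If $n>N$, the first bound implies the second.

For (c), take $u$ from (a) at the smallest permitted $\epsilon$. Then $|\theta-u|^2\le CN^\alpha(\mathcal E(\theta)+\mathcal E(u))$ and $|u|^2\le CN^{\alpha(1-\beta)}$. Now apply the first bound in (b). ∎

### D.2 The Three Tasks

Let $X$ be the gradient from one sample. Inequality (9) gives

$$\|\hat g\|_{L^q}\le|g|+2qB^{-1/2}\|X\|_{L^q}.\tag{17}$$

Since $\phi$ is Gaussian given $S$, we have $\|\phi\|_{L^q}\le C\sqrt q$.

**Regression.** Here $F=\mathcal E/2$, so Lemma 8 gives (A1)–(A3). Hölder's inequality gives $|g|\le C\sqrt F$ and $\|X\|_{L^q}\le Cq\sqrt{F+\sigma^2}$. Then (17) gives (A4).

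**Noisy Classification.** With $\Psi(z)=\log(1+\exp z)$,

$$F=\mathbb E\big[\Psi(f)-\Psi(f_\star)-\Psi'(f_\star)(f-f_\star)\big]\le\mathcal E/8 .$$

Suppose $\mathcal E\le1$. With probability at least $1/4$, we have both $|f_\star|\le10$ and $\sqrt{\mathcal E}\le|f-f_\star|\le10\sqrt{\mathcal E}$. On this event $\Psi''\ge c$ between $f$ and $f_\star$, so $F\ge c\mathcal E$.

The integrand increases along rays from $f_\star$, so in general $F\ge c\min\{\mathcal E,1\}$. Lemma 8 now gives (A1)–(A3). For (A4), use (17) with $|X|\le|\phi|$ and $|g|^2\le C\min\{\mathcal E,1\}$.

**Clean Classification.** Put $\varphi(z)=\log(1+\exp(-z))$. Write $f=sZ+rZ'$, where $Z=f_\star$, $r\ge0$, and $Z'$ is an independent standard Gaussian. By symmetry, $F=\mathbb E\varphi(s|Z|+rZ')$. Let $\bar r=\max\{1,r\}$.

For $s>0$, the density of $s|Z|$ is at most $1/s$. Hence

$$F\le\frac1s\,\mathbb E\int_0^\infty\varphi(z+rZ')\,dz\le\frac{C\bar r^2}s .$$

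On the event $\{s|Z|\le\bar r,\ Z'\le-2\}$, the loss is at least $c\bar r$. This event has probability at least $c$ if $s\le\bar r$, and at least $c\bar r/s$ otherwise. So whenever $F$ is small, $s>\bar r$ and

$$F\asymp\frac{\bar r^2}s,\qquad s\ge\frac cF,\qquad\mathcal E(\theta/s)=\frac{r^2}{s^2}\le CF^2 .\tag{18}$$

For (A1), take $u$ from Lemma 8(a) with $\mathcal E(u)\le\epsilon^2$, and set $\theta=u/\epsilon$. Then $s\ge1/(2\epsilon)$ and $r\le1$. Thus $F\le C\epsilon$ and $|\theta|^2\le C\epsilon^{-2-2b_0}=C\epsilon^{-2/\beta}$. This works for $\epsilon\ge CN^{-\alpha\beta/2}$.

For (A2), apply Lemma 8(b) to $\theta/s$ and use (18). This gives $F\ge cN^{-\alpha\beta/2}$ and $|\theta|^2\ge cs^2F^{-2b_0}\ge cF^{-2/\beta}$.

For (A3), suppose $F\le8\epsilon_*$. Lemma 8(b) gives $r/s\ge c\epsilon_*$, and (18) gives $r^2/s\le C\epsilon_*$. Hence $r\le C$. Lemma 8(c), applied to $\theta/s$, gives $|\theta|^2\le CN^\alpha r^2\le C\epsilon_*^{-2/\beta}$.

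For (A4), use (17) with $|X|\le|\phi|$. The inequality $(\varphi')^2\le\varphi$ gives $|g|^2\le CF$. ∎

## E Proof of Theorem 4

The idea is that a small loss forces a small readout, because the readout amplifies label noise. A small readout cannot produce the large $|\theta|$ that a small loss requires.

Put $K=\lceil Q\eta^{-2}\rceil$, $t=\eta K$, $\chi=2\beta/(1+\beta)$ and $e_k=\max\{1,\eta k\}^{-\chi}$. Constants may depend on $A$, but not on $Q$, $\eta$ or $N$. Since $\chi<1$, for small $\eta$ we have

$$\eta\le e_K,\qquad\ell^3\sqrt K\le Ke_K,\qquad(te_K)^2=e_K^{-b}.$$

Let $\mathcal G$ be the event in the theorem.

**One Eigendirection.** Let $o$ be a unit top eigenvector of $H$, with eigenvalue $\lambda\asymp1$. Define

$$s_k=|w_k|^2,\qquad z_k=o\cdot g(\theta_k),\qquad\pi_k=|H^{1/2}P_ko| .$$

Here $P_k=W_k^\top W_k+s_kI$, where $W_k$ is the hidden matrix at step $k$. Thus $\pi_k\ge\sqrt\lambda\,s_k$. The updates give

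$$z_{k+1}=z_k-\eta\lambda\,(P_ko)\cdot\hat g_k+\rho_k,\qquad\rho_k=\eta^2\lambda(\theta_k\cdot\hat g_k)(o\cdot\hat g_k).\tag{19}$$

For every vector $u$ we have $|u\cdot g|\le\sqrt{2F}\,|H^{1/2}u|$, so $z_k^2\le CF_k$. The label noise gives $\mathbb E(u\cdot\hat g)^2\ge|H^{1/2}u|^2$. When $F_k\le A$, Gaussian moment bounds give, conditionally on the past,

$$\|u\cdot\hat g_k\|_{L^q}\le Cq|H^{1/2}u|,\qquad\|\rho_k\|_{L^q}\le Cq^2\eta^2 .$$

Let $\varsigma$ be the first $k$ with $F_k>Ae_k$ or $\eta\pi_k>\ell$, capped at $K$.

On $\mathcal G\cap\{\varsigma<K\}$ we have $\eta\pi_\varsigma>\ell$ and $|z_{\varsigma+1}|\le C$. Given the past and the new input, the middle term of (19) is Gaussian with standard deviation $\eta\lambda|(P_ko)\cdot\phi|$. Given the past, $(P_ko)\cdot\phi\sim\mathcal N(0,\pi_k^2)$. This standard deviation therefore diverges in probability, while $\rho_k$ tends to zero. Hence $\Pr(\mathcal G,\varsigma<K)\to0$ as $\eta\to0$.

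**The Readout Is Small on Average.** For $k<\varsigma$, squaring (19) gives

$$\mathbb E[z_{k+1}^2\mid\text{past}]-z_k^2\ge\lambda^2\eta^2\pi_k^2-C\eta\pi_ke_k-C\eta^2(1+\eta\pi_k)\ge c\eta^2s_k^2-Ce_k^2 .$$

Also $\|z_{k+1}1_{k<\varsigma}\|_{L^q}\le Cq^2\ell$. Taking $q=\ell$ gives $\mathbb E\max_{k\le\varsigma}z_k^2\le C\ell^6$.

Sum the displayed inequality over $n\le k<2n$ with $k<\varsigma$, and apply Cauchy–Schwarz. This gives

$$\mathbb E\sum_{n\le k<2n}\eta s_k1_{k<\varsigma}\le Cne_n+C\ell^3\sqrt n .$$

Now sum over powers of two $n<K$. Since $s_0=0$ and $n^\chi e_n$ is nondecreasing,

$$\mathbb E\sum_{k<\varsigma}s_k\le\frac{CKe_K}\eta,\qquad\mathbb E\sum_{k<\varsigma}\eta^2s_k|\hat g_k|^2\le Cte_K .$$

By Markov's inequality, outside an event of probability $2Q^{-1/3}$, both sums are at most $Q^{1/3}$ times these bounds.

**The Predictor Is Too Small.** Suppose that both bounds hold, that $\mathcal G$ occurs, and that $\varsigma=K$. Then some $k\in[K/2,K)$ satisfies

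$$s_k\le CQ^{1/3}e_K/\eta\le CQ^{-2/3}te_K .$$

The balance identity in the proof of Lemma 5 gives

$$\|W_k\|^2\le1+s_k+\sum_{j<k}\eta^2s_j|\hat g_j|^2\le CQ^{1/3}te_K .$$

Hence $|\theta_k|^2\le s_k\|W_k\|^2\le CQ^{-1/3}e_K^{-b}$. But $F_k\le2Ae_K$, so (A2) requires $|\theta_k|^2\ge ce_K^{-b}$. For large $Q$ this is a contradiction.

Therefore $\Pr(\mathcal G)\le2Q^{-1/3}+o(1)$ as $\eta\to0$. This is at most $Q^{-1/4}$ for large $Q$ and small $\eta$. ∎
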